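\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\title{Limits of the fluctuation theorems for continuous information flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The fluctuating information flow between coupled diffusions enters an integral fluctuation theorem for the partial entropy production, $\langle e^{-\Sigma}\rangle=1$, which has been stated for all Langevin systems with independent noises. Here we determine how far this relation extends in stationary states with additive noise. It holds if the force and the square root of its divergence grow no faster than $|z|\ln|z|$ with the state $z$, but it can fail at all times for growth $|z|(\ln|z|)^{1+\delta}$. In a class of anharmonic planar systems, it fails exactly above a threshold of circulation. We then construct feedback coolers with cubic forces for which $\langle e^{-\Sigma}\rangle$ decays at nearly the largest rate allowed by Jensen's inequality. Finally, we consider the linear feedback model in its cooling regime, where the relation is true. Whenever the associated modified dynamics is exponentially unstable, any test that confirms the relation without presupposing linear forces needs a number of trajectories that is doubly exponential in their duration.
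\end{abstract}

\maketitle

\section{Introduction}

A subsystem can appear to violate the second law at the expense of the information it exchanges with its partner~\cite{PHS,flow}. This balance sets the limits of feedback cooling~\cite{HS,recent}, and it is also studied along single trajectories~\cite{SS,RH,OKB}. For jump processes, Shiraishi and Sagawa showed that it follows from an integral fluctuation theorem (IFT)~\cite{SS}. Rosinberg and Horowitz (RH) found the counterpart for diffusions in a linear cooling model and extended it to arbitrary Langevin systems with independent noises~\cite{RH}. Their derivation compares the physical process with a modified one, which need not be stable. Such an instability was known to make generating functions discontinuous at long times~\cite{RTM,RH}, but the finite-time IFT was taken to be unaffected.

In this Letter, we show that the general statement is false and find its range of validity in stationary states. We first obtain the sharp growth condition on the forces, and an exact threshold for a class of anharmonic systems. We then turn to the cooling model. For all parameters in the cooling regime outside one surface, arbitrarily weak cubic terms destroy both information IFTs of Ref.~\cite{RH}. For suitable parameters, the violation is almost as large as Jensen's inequality permits. These examples also yield a lower bound for the linear model itself. If its modified dynamics has a growth rate $\Lambda>0$, confirming the IFT against nonlinear alternatives takes at least $\exp(ce^{2\Lambda t})$ trajectories of duration $t$.

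Two lines of earlier work are close to ours. IFTs are known to acquire a deficit when the reference process has a singular part, a situation called absolute irreversibility~\cite{MFU}. Our examples have smooth, strictly positive stationary densities, and the deficit comes from an escape to infinity. It is also known that the cost of estimating an exponential average by a sample mean is governed by a relative entropy~\cite{J,CD}. Our lower bound applies to every way of processing the trajectories.

\section{Setup}

Let $z=(x,y)$, with $x$ and $y$ of any finite dimension, obey
\begin{align}
\dot x_t&=F_x(z_t)+\sqrt{2D_x}\,\xi_t\ ,\nonumber\\
\dot y_t&=F_y(z_t)+\sqrt{2D_y}\,\eta_t\ ,
\label{model}
\end{align}
where $\xi_t$ and $\eta_t$ are independent unit white noises and $D_x,D_y>0$ are constants. Throughout, $F$ is $C^2$, the solution exists for all times, and the process is stationary with a density $p\propto e^{-\phi}$, $\phi\in C^3$. The letters $c,C$ denote positive constants that do not depend on time.

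With $J^x=F_xp-D_x\nabla_xp$, the change of the joint stochastic entropy due to $x$ is
\begin{equation}
s^x=\int_0^t\frac{\nabla_x\cdot J^x}{p}\,dt'+\int_0^t\nabla_x\phi\circ dx\ ,
\end{equation}
where $\circ$ is the Stratonovich product. RH define the integrated information flow and the partial entropy production as
\begin{equation}
I^x=s^x+\ln\frac{p(x_t)}{p(x_0)}\ ,\qquad \Sigma=\Sigma^m+s^x\ .
\end{equation}
If $x$ is an overdamped coordinate, the entropy given to the medium is $\Sigma^m=D_x^{-1}\int F_x\circ dx$. In a cooling experiment, $x$ is a scalar velocity $v$. Setting the mass, friction and bath temperature to one, we then have $D_x=1$, $F_v=-v+f(y)$ and $\Sigma^m=-\int v\circ(dv-f\,dt')$. In this case we also put $\hat\Sigma=s^v+t$.

The two relations under study are Eqs.~(11) and (21) of Ref.~\cite{RH},
\begin{equation}
\langle e^{-\Sigma}\rangle=1\ ,\qquad \langle e^{-\hat\Sigma}\rangle=1\ .
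\label{IFT}
\end{equation}
We write $\Omega$ for either $\Sigma$ or $\hat\Sigma$.

\section{Fluctuation theorems and explosion}

The modified dynamics of RH has the same noises as (\ref{model}) and the drift
\begin{align}
F_y^*&=-F_y-2D_y\nabla_y\phi\ ,\nonumber\\
F_x^*&=\begin{cases}F_x&\text{(overdamped)},\\ \epsilon v-f(y)&\text{(velocity)},\end{cases}
\label{star}
\end{align}
with $\epsilon=-1$ for $\Sigma$ and $\epsilon=+1$ for $\hat\Sigma$. (We have absorbed the reversal $v\to-v$ into the drift.) Let ${\cal P}^*$ be its law when started from $p$, and let $\zeta$ be the time at which it explodes, i.e., reaches infinity. The path-probability ratio of RH is valid in every bounded region. McKean's classical localization argument~\cite{McK} then gives
\begin{equation}
\langle e^{-\Omega}\rangle={\cal P}^*(\zeta>t)\ .
\label{survival}
\end{equation}
This formula and all the results below are proved in the Supplemental Material (SM). If $\Omega$ has a finite mean, we therefore have
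\begin{equation}
e^{-\langle\Omega\rangle}\le\langle e^{-\Omega}\rangle\le1\ ,
\label{window}
\end{equation}
so the second law $\langle\Sigma\rangle\ge0$ is safe.

The question is whether (\ref{star}) can explode when (\ref{model}) is stationary. The full time reversal of a stationary process cannot. However, (\ref{star}) reverses only part of the motion, and this can turn a rotation into a hyperbolic flow.

\medskip\noindent{\bf Result 1.} {\it Let $\omega\ge1$ be a smooth nondecreasing function on $[0,\infty)$, constant near $0$. If
\begin{equation}
\int_1^\infty\frac{dr}{r\,\omega(r)}=\infty\ ,
\label{osgood}
\end{equation}
then (\ref{IFT}) holds at all times for every stationary system (\ref{model}) with
\begin{equation}
|F|+|\nabla\cdot F|^{1/2}\le C(1+|z|)\,\omega(|z|)\ .
\label{growth}
\end{equation}
If the integral converges, the overdamped planar system
\begin{equation}
F=-(x,y)+\omega(|z|)\,(y,-x)\ ,\quad D_x=D_y=1\ ,
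\label{rotor}
\end{equation}
obeys (\ref{growth}), has a standard Gaussian stationary density, and has $\langle e^{-\Sigma}\rangle<1$ for every $t>0$.}

\medskip
The hypothesis involves only the physical force, although (\ref{star}) contains the generally unknown density $p$. It covers all globally Lipschitz forces, so the IFTs for the linear model of RH are correct. For polynomial forces, the outcome can depend on the strength of the circulation.

\medskip\noindent{\bf Result 2.} {\it Let $\phi(x,y)$ be a polynomial in two variables, of degree at least four, whose top-degree part is positive away from the origin. Consider the overdamped system
\begin{equation}
F_x=-D_x\partial_x\phi-q\,\partial_y\phi\ ,\quad F_y=q\,\partial_x\phi-D_y\partial_y\phi\ .
\label{AO}
\end{equation}
If $q^2\le D_xD_y$, then $\langle e^{-\Sigma}\rangle=1$ at all times. Otherwise $\langle e^{-\Sigma}\rangle<1$ for every $t>0$, and $\langle e^{-\Sigma}\rangle\le Ce^{-ct}$. The same alternative holds, according as $|\theta|\le1$ or $|\theta|>1$, for $Z=x+iy$ obeying
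\begin{equation}
\dot Z=(\mu+i\omega_0)Z-(1+i\theta)|Z|^2Z+\sqrt{2D}\,(\xi+i\eta)\ .
\label{SL}
\end{equation}}

Equation (\ref{SL}) is the noisy normal form of a Hopf bifurcation, a setting in which the average information flow has recently been studied~\cite{MS}. In all the systems of Result 2, every moment of $\Sigma$ is finite.

One might try to save the IFT by modifying the controller differently. Consider any path law that is equivalent to that of the reversed trajectories and keeps the drift $F_x^*$, with an arbitrary initial state and an arbitrary history-dependent drift for $y$. Its log-likelihood ratio $\Omega'$ obeys an IFT by construction. However, if (\ref{IFT}) fails and $\Omega$ has a finite mean, then
\begin{equation}
\langle\Omega'\rangle>\langle\Omega\rangle\ .
\label{norepair}
\end{equation}
Thus no IFT of this type reproduces the information-flow bound exactly.

\section{Feedback cooling in the steady state}

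The cooling model of Refs.~\cite{HS,RH} is
\begin{align}
\dot v_t&=-v_t-gy_t+\sqrt2\,\xi_t\ ,\nonumber\\
\dot y_t&=(v_t-y_t)/\tau+\sqrt{2D_y}\,\eta_t\ ,
\label{linear}
\end{align}
where $g$ is the gain, $\tau$ the filter time, $S$ the signal-to-noise ratio, and $D_y=1/(S\tau^2)$. From now on we assume $0<g<S$, which is the cooling regime.

\subsection{Anharmonic controllers}

Like any stable linear system in the plane~\cite{KAT}, (\ref{linear}) can be put in the form (\ref{AO}). We use this to embed it in a solvable nonlinear family. Define
\begin{align}
q&=\frac{S\tau+g}{S\tau(1+\tau)}\ ,&
\rho&=\frac{q^2}{D_y}=\frac{(S\tau+g)^2}{S(1+\tau)^2}\ ,\nonumber\\
\alpha&=\frac gq\ ,&
\beta&=\frac{S-g}{(S\tau+g)(D_y+q^2)}\ .
\end{align}
Let $w=y-qv$ and
\begin{equation}
a(y)=\alpha y+\delta a(y)\ ,\qquad b(w)=\beta w+\delta b(w)\ ,
\end{equation}
where $\delta a$ and $\delta b$ are odd, nondecreasing, $C^2$, and polynomial at large positive arguments. We call
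\begin{align}
F_v&=-v-q\,a(y)\ ,\nonumber\\
F_y&=qv-D_y\,a(y)-(D_y+q^2)\,b(w)
\label{cooler}
\end{align}
a {\it cooler}. It reduces to (\ref{linear}) for $\delta a=\delta b=0$. The particle keeps its linear friction. The nonlinear terms in the feedback and in the filter are matched so that the stationary state remains explicit,
\begin{equation}
\phi=\frac{v^2}{2}+\int_0^ya(u)\,du+\int_0^wb(u)\,du\ .
\label{phi}
\end{equation}
Every such device cools, in the sense that $\langle v^2\rangle<1$.

For the linear model, the modified drift acts on $(v,y)$ through the matrix
\begin{equation}
{\bf A}=\begin{pmatrix}\epsilon&g\\ q(\chi-1)&-k\end{pmatrix},
\label{matrix}
\end{equation}
with $\chi=(D_y-q^2)\beta$ and $k=gq/\rho+\chi$. Let $\Lambda$ be the largest real part of its eigenvalues. When $\rho<1$, one always has $\Lambda>0$ for $\hat\Sigma$, and one has $\Lambda>0$ for $\Sigma$ exactly when $gq(\chi-1)>k$.

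\medskip\noindent{\bf Result 3.} {\it Take $\delta a=a_3y^3$ and $\delta b=b_3w^3$.

(a) If $\rho<1$ and $a_3,b_3>0$, or if $\rho>1$ and $a_3=0<b_3$, both relations (\ref{IFT}) fail for every $t>0$.

(b) If $\rho<1$ and $\Lambda>0$, there are constants $c_1,c_2,C>0$ such that, for all $R\ge1$ and $t\ge0$, the cooler with $a_3=c_1/R^2$ and $b_3=c_2/R^2$ satisfies
\begin{equation}
\langle e^{-\Omega}\rangle\le CR\,e^{-\Lambda t}\ .
\label{decay}
\end{equation}

(c) For every $\delta\in(0,1)$ there are values of $g,S,\tau,a_3,b_3$ such that $\langle\Sigma\rangle=\sigma t$ with $0<\sigma<\infty$ and, for all large $t$,
\begin{equation}
\langle e^{-\Sigma}\rangle\le e^{-(1-\delta)\langle\Sigma\rangle}\ .
\end{equation}}

The rate in (\ref{decay}) does not depend on the strength of the nonlinearity. Weakening the cubic terms delays this decay by only $\Lambda^{-1}\ln R$. Part (c) shows that the exponent in the lower bound of (\ref{window}) is optimal, even among feedback coolers with cubic forces.

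\subsection{Sampling cost}

We now ask what it takes to confirm (\ref{IFT}) in the linear model. An experimenter records $N$ independent stationary trajectories of duration $t$ and is also given the exact value of $\Omega$ for each. A {\it test} is any rule, possibly randomized, that uses these data to accept or reject. We require only that it accept with probability at least $2/3$ for the model (\ref{linear}), and with probability at most $1/3$ for every cooler with $\langle e^{-\Omega}\rangle\le1/6$. Let $N_t$ be the smallest $N$ for which such a test exists.

\medskip\noindent{\bf Result 4.} {\it If $\Lambda<0$, then $\ln N_t\le Ct$ for $t\ge1$. Suppose instead that $\Lambda>0$ and $\rho\ne1$ (for $\Sigma$, the first condition implies the second). Then, for all large $t$,
\begin{equation}
c\,e^{2\Lambda t}\le\ln N_t\le C\,t^2e^{2\Lambda t}\ .
\label{cost}
\end{equation}
The factor $t^2$ can be dropped unless ${\bf A}$ has a double eigenvalue. Moreover, for every $N$ and $t$, the sample mean in the linear model satisfies
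\begin{equation}
\frac1N\sum_{j=1}^Ne^{-\Omega_j}\le C\,e^{-\Lambda t}\sqrt{\ln[N(2+t)]}
\label{mean}
\end{equation}
with probability at least $9/10$.}

\medskip
The idea is to switch on the nonlinearity only at a distance of order $R$. The physical process gets there with a probability of order $te^{-cR^2}$ at most, so the data almost never reveal the change. The modified process gets there in a time of order $\Lambda^{-1}\ln R$ and then explodes. Taking $R\propto e^{\Lambda t}$ gives the lower bound, and the sample mean gives the upper one.

\subsection{Numerical values}

RH work with $S=40$ and $\tau=0.01$, for which $\rho<1$ up to $g\approx5.99$. Their optimal gain $g\approx5.40$ gives $\rho\approx0.83$, so Result 3(a) applies there. At this gain, the relation for $\hat\Sigma$ has $\Lambda\approx0.65$ and is doubly exponentially costly, whereas the relation for $\Sigma$ has $\Lambda<0$. The latter becomes doubly exponentially costly for $1.2\lesssim g\lesssim3.8$, with $\Lambda\approx0.40$ at $g=2.5$. For a fast and precise sensor ($\tau\to0$, then $S\to\infty$), its exponent tends to $\Lambda=g-1$.

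\section{Conclusion}

For stationary diffusions with additive independent noises, the fluctuation relation for information flow is in general an inequality. Equality is guaranteed under the growth condition (\ref{osgood})--(\ref{growth}), whose integral criterion cannot be weakened. With cubic forces, the exponential average can decay almost as fast as $e^{-\langle\Sigma\rangle}$. In the linear cooling model, an unstable modified dynamics makes the equality depend on the forces at exponentially large amplitudes, which explains its sampling cost. Our examples rely on explicit stationary densities. It would be interesting to locate the threshold when the density is unknown, as for anharmonic particles in contact with two baths.

\pagebreak
\widetext
\begin{center}
\textbf{\large Supplemental Material}
\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

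We write ${\bf D}={\rm diag}(D_x,D_y)$ and ${\cal L}=F\cdot\nabla+\nabla\cdot{\bf D}\nabla$. The generator and the expectation of the modified dynamics are ${\cal L}^*$ and $E^*$. Standard Wiener processes are denoted by $W$.

\section{Fluctuation relations}

\subsection{The survival formula}

Let $\bar F=-F-2{\bf D}\nabla\phi$, with generator $\bar{\cal L}$, and let $\bar{\cal P}$ be the law of this diffusion started from $p$. The stationary Fokker--Planck equation gives $\int_Bp\,f_1{\cal L}f_2=\int_Bp\,f_2\bar{\cal L}f_1$ for functions that vanish on the boundary of a ball $B$. The two semigroups killed on $\partial B$ are therefore adjoint in $L^2(B,p)$. Hence, on paths that stay in $B$, the reversed trajectory $\bar z_{t'}=z_{t-t'}$ has law $\bar{\cal P}$. Letting $B$ grow shows that this holds on all paths, and that $\bar{\cal P}$ does not explode.

The same duality justifies stationarity in our examples. If a positive probability density $p$ solves the stationary Fokker--Planck equation, the killed process started from $p$ has density at most $p$. If the process does not explode, its density is therefore equal to $p$.

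To treat all cases together, split $F_x=F^{\rm irr}+F^{\rm rev}$. Take $(F^{\rm irr},F^{\rm rev})=(F_x,0)$ for the overdamped $\Sigma$, $(-v,f)$ for the velocity $\Sigma$, and $(0,-v+f)$ for $\hat\Sigma$. In each case $F_x^*=F^{\rm irr}-F^{\rm rev}$ and
\begin{equation}
\Omega=s^x+\frac1{D_x}\int_0^tF^{\rm irr}\circ(dx-F^{\rm rev}dt')-\int_0^t\nabla_x\cdot F^{\rm rev}\,dt'\ .
\end{equation}
Put $\nu=F^{\rm irr}+D_x\nabla_x\phi$. Since $J^x=(\nu+F^{\rm rev})p$, this becomes
\begin{equation}
\Omega=\frac1{D_x}\int_0^t\nu\circ dx+\int_0^t\Big[\nabla_x\cdot\nu-\nu\cdot\nabla_x\phi-\frac{\nu\cdot F^{\rm rev}}{D_x}\Big]dt'\ .
\label{Sform}
\end{equation}
On the other hand, $F^*-\bar F=(2\nu,0)$. On paths that stay in $B$, the coefficients are bounded, and Girsanov's theorem gives
\begin{equation}
\ln\frac{d{\cal P}^*}{d\bar{\cal P}}=\frac1{D_x}\int_0^t\nu\cdot(d\bar x-\bar F_x\,dt')-\frac1{D_x}\int_0^t|\nu|^2dt'\ .
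\label{SGirs}
\end{equation}
The It\^o integral is $\int\nu\cdot d\bar x=-\int\nu\circ dx-D_x\int\nabla_x\cdot\nu\,dt'$, and $\bar F_x+\nu=-F^{\rm rev}-D_x\nabla_x\phi$. Thus (\ref{SGirs}) equals $-\Omega$, which is the path identity of Ref.~\cite{RH}. The average of $e^{-\Omega}$ over paths in $B$ is therefore the ${\cal P}^*$-probability of staying in $B$ up to time $t$. Monotone convergence gives Eq.~(\ref{survival}). Equation (\ref{SGirs}) also shows that
\begin{equation}
\langle\Omega\rangle=t\,\langle|\nu|^2\rangle/D_x
\label{Smean}
\end{equation}
whenever the right side is finite.

\subsection{Other modified controllers}

Let ${\cal P}'$ be a probability law equivalent to $\bar{\cal P}$ on $[0,t]$ under which $x$ has drift $F_x^*$, and let $\Omega'=\ln(d\bar{\cal P}/d{\cal P}')$. By Girsanov's theorem and the independence of the noises, $e^{-\Omega'}=e^{-\Omega}{\cal M}$. Here ${\cal M}$ is the ratio of the initial densities times the stochastic exponential of an integral against the $y$-noise. A positive local martingale is a supermartingale, so $\langle{\cal M}\rangle\le1$.

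Now $\Omega'-\Omega=-\ln{\cal M}\ge1-{\cal M}$, with equality only if ${\cal M}=1$. Hence $\langle\Omega'\rangle>\langle\Omega\rangle$ unless $\Omega'=\Omega$ almost surely. The latter is impossible when $\langle e^{-\Omega}\rangle<1=\langle e^{-\Omega'}\rangle$. This proves Eq.~(\ref{norepair}).

\section{Explosion of the modified dynamics}

\subsection{Three criteria}

We use the following facts. The first two are classical, and the third is a Lyapunov argument of the type developed in Ref.~\cite{Kh}.

\medskip\noindent
(i) {\it Khasminskii's test}~\cite{Kh}. If $U\ge0$ is $C^2$, tends to infinity with $|z|$, and satisfies ${\cal L}U\le C(1+U)$, the process does not explode.

\medskip\noindent
(ii) {\it Osgood's comparison.} Let $G$ be positive, continuous and nondecreasing, and let $u_t$ be continuous while it is finite. If $u_t\le r+\int_0^tG(u_{t'})dt'$ and $\int^\infty du/G=\infty$, then $u$ is bounded on bounded time intervals. If $u_t\ge r+\int_0^tG(u_{t'})dt'$, then $u$ diverges no later than time $\int_r^\infty du/G$.

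\medskip\noindent
(iii) Let $V$ be a quadratic form that takes a positive value. Suppose that
\begin{equation}
F^*\cdot\nabla V\ge c|z|^4-C
\label{Scone}
\end{equation}
wherever $V>0$. Then ${\cal P}^*(\zeta\le t)>0$ for every $t>0$. If (\ref{Scone}) holds everywhere, then also ${\cal P}^*(\zeta>t)\le Ce^{-ct}$.

\medskip
To prove (iii), let $\psi={\rm arccot}\,V\in(0,\pi)$. Then
\begin{equation}
{\cal L}^*\psi=-\frac1{1+V^2}\Big[F^*\cdot\nabla V+\nabla\cdot{\bf D}\nabla V-\frac{2V}{1+V^2}\nabla V\cdot{\bf D}\nabla V\Big]\ .
\end{equation}
The last two terms in the bracket are $O(1+|z|^2)$, and $V^2\le C|z|^4$. There are thus $r_0,c_0>0$ such that ${\cal L}^*\psi\le-c_0$ wherever (\ref{Scone}) holds and $|z|\ge r_0$.

Choose $V_0>0$ so that $V\ge V_0$ implies $|z|\ge r_0$, and let $T$ be the first time at which $V\le V_0$. For a starting point with $V(z)>V_0$, Dynkin's formula on growing balls gives
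\begin{equation}
c_0E_z^*[\min(T,\zeta)]+{\rm arccot}(V_0)\,{\cal P}^*_z(T<\zeta)\le\psi(z)\ .
\end{equation}
The right side vanishes as $V(z)\to\infty$. For each $t>0$ there is therefore a nonempty open set $O_t$ on which ${\cal P}_z^*(\zeta\le t)\ge1/2$. Since $p>0$, the first claim follows.

If (\ref{Scone}) holds everywhere, the same formula shows that, from any point, the process enters the ball $|z|\le r_0$ or explodes within time $2\pi/c_0$, with probability at least $1/2$. From this ball it reaches $O_1$ within unit time with a probability bounded below, because the noise is nondegenerate and the drift is locally bounded. Hence $\inf_z{\cal P}_z^*(\zeta\le2\pi/c_0+2)>0$. The Markov property gives the exponential bound.

\subsection{Proof of Result 1}

Assume (\ref{osgood}) and (\ref{growth}). We first bound $\nabla\phi$ by a standard rescaling (see Ref.~\cite{MPR} for related estimates). Fix $z_0$, and put $H=(2+|z_0|)\,\omega(1+|z_0|)\ge1$ and $\tilde p(u)=p(z_0+u/H)$. On the unit ball,
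\begin{equation}
\nabla\cdot{\bf D}\nabla\tilde p-H^{-1}F\cdot\nabla\tilde p-H^{-2}(\nabla\cdot F)\,\tilde p=0\ ,
\end{equation}
where $F$ and $\nabla\cdot F$ are evaluated at $z_0+u/H$. The coefficients are bounded uniformly in $z_0$. Harnack's inequality (Theorem 8.20 of Ref.~\cite{GT}) gives $\sup_{|u|<1/4}\tilde p\le C\tilde p(0)$. The interior $W^{2,r}$ estimate (Theorem 9.11 of Ref.~\cite{GT}), with $r$ larger than the dimension, and the Sobolev embedding give $|\nabla\tilde p(0)|\le C\sup_{|u|<1/4}\tilde p$.

Thus $|\nabla\phi(z_0)|\le CH$, and $|F^*(z)|\le G(|z|)$ with $G(r)=C(2+r)\,\omega(1+r)$. For $t'\le t$ and $t'<\zeta$,
\begin{equation}
|z_{t'}|\le|z_0|+\max_{u\le t}|\sqrt{2{\bf D}}\,W_u|+\int_0^{t'}G(|z_u|)\,du\ .
\end{equation}
By (ii) there is no explosion, and Eq.~(\ref{survival}) gives the IFT.

Now suppose that the integral in (\ref{osgood}) converges, so that $\omega\to\infty$. The force (\ref{rotor}) has $\nabla\cdot F=-2$ and obeys (\ref{growth}). Its rotational part is divergence-free and tangent to circles. Hence $e^{-|z|^2/2}$ solves the stationary equation, and (i) applies with $U=|z|^2$.

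The modified drift is $F^*=-(x,y)+\omega(|z|)(y,x)$, so $X=(x+y)/\sqrt2$ obeys
\begin{equation}
dX=[\omega(|z|)-1]X\,dt'+\sqrt2\,dW\ ,\qquad\omega(|z|)\ge\omega(|X|)\ .
\end{equation}
Given $t$, choose $r$ with $\omega(r)\ge2$ and $2\int_r^\infty du/[u\,\omega(u)]<t$. With positive probability, $X_0\ge r+1$ and $|\sqrt2\,W|<1$ on $[0,t]$. On this event $X$ stays above $r$, and $X_{t'}\ge r+\frac12\int_0^{t'}X_u\,\omega(X_u)\,du$. By (ii), $\zeta<t$.

\subsection{Proof of Result 2}

The density $e^{-\phi}$ solves the stationary equation for (\ref{AO}). Moreover, ${\cal L}\phi\le\nabla\cdot{\bf D}\nabla\phi\le C(1+\phi-\min\phi)$, so (i) applies. The modified drift is
\begin{equation}
F^*=-{\bf M}\nabla\phi\ ,\qquad{\bf M}=\begin{pmatrix}D_x&q\\q&D_y\end{pmatrix}.
\end{equation}
If $q^2\le D_xD_y$, then ${\bf M}$ is positive semidefinite. Hence ${\cal L}^*\phi\le\nabla\cdot{\bf D}\nabla\phi$, and (i) excludes explosion. If $q^2>D_xD_y$, then ${\bf M}$ is invertible and indefinite. The form $V=-\frac12z\cdot{\bf M}^{-1}z$ takes positive values, and
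\begin{equation}
F^*\cdot\nabla V=z\cdot\nabla\phi\ge c|z|^4-C
\end{equation}
by Euler's identity for the top-degree part of $\phi$. Criterion (iii) gives the claim.

For (\ref{SL}), one has $D\phi=|z|^4/4-\mu|z|^2/2$, and (i) applies with $U=|z|^2$. Up to linear terms, $F^*=-|z|^2{\bf M}z$, where ${\bf M}$ now has diagonal entries $1$ and off-diagonal entries $-\theta$. If $|\theta|\le1$, then $z\cdot F^*\le C|z|^2$, and (i) applies again. If $|\theta|>1$, the same choice of $V$ gives $F^*\cdot\nabla V=|z|^4+O(|z|^2)$, and (iii) applies.

\section{Feedback coolers}

\subsection{Stationary state and modified drift}

From (\ref{phi}), $\partial_v\phi=v-qb$ and $\partial_y\phi=a+b$. Substitution in (\ref{AO}) with $D_x=1$ gives (\ref{cooler}). The identities
\begin{equation}
q\alpha=g\ ,\qquad q+q(D_y+q^2)\beta=\frac1\tau\ ,\qquad D_y\alpha+(D_y+q^2)\beta=\frac1\tau
\end{equation}
show that the linear member is (\ref{linear}). Its potential $\phi_0$ is positive definite because $\alpha,\beta>0$, and every cooler has $\phi\ge\phi_0$. Since ${\cal L}\phi\le1+D_ya'+(D_y+q^2)b'\le C(1+\phi)$, criterion (i) shows that the process is stationary.

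The marginal density of $v$ is $e^{-v^2/2}$ times the convolution, evaluated at $qv$, of two even, integrable, log-concave functions. This second factor is nonconstant and nonincreasing in $|v|$, so $\langle v^2\rangle<1$.

For $\Sigma$ we have $\nu=-qb$. Integration by parts gives $\langle v\,\partial_v\phi\rangle=1$ and $\langle b\,\partial_v\phi\rangle=-q\langle b'\rangle$. With (\ref{Smean}), the rate $\sigma=\langle\Sigma\rangle/t$ therefore satisfies
\begin{equation}
0<\sigma=q^2\langle b^2\rangle=q^2\langle b'\rangle+\langle v^2\rangle-1<q^2\langle b'\rangle\ .
\label{Ssigma}
\end{equation}

The modified drifts of $v$, $y$ and $w$ are
\begin{align}
F_v^*&=\epsilon v+qa\ ,\nonumber\\
F_y^*&=-qv-D_ya-(D_y-q^2)b\ ,\nonumber\\
F_w^*&=-(1+\epsilon)qv-(D_y+q^2)a-(D_y-q^2)b\ .
\label{Sstar}
\end{align}
Their linear part is (\ref{matrix}). If $\rho<1$, then $\chi$ and $k$ are positive. For $\epsilon=-1$ the trace of ${\bf A}$ is then negative, so $\Lambda>0$ exactly when $\det{\bf A}=k-gq(\chi-1)<0$. For $\epsilon=+1$, one has $\det{\bf A}=-\chi(1+gq)-gq(1/\rho-1)<0$. In both cases a positive $\Lambda$ is itself an eigenvalue. If $\rho=1$ and $\epsilon=-1$, the trace is negative and $\det{\bf A}=2gq$, so $\Lambda<0$.

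\subsection{Proof of Result 3(a)}

For $\rho<1$, take $V=\frac12[(D_y+q^2)v^2-w^2]$. Using $qv+w=y$ in (\ref{Sstar}), we find
\begin{equation}
F^*\cdot\nabla V=(D_y+q^2)\,a_3y^4+(D_y-q^2)\,b_3w^4+O(|z|^2)\ .
\end{equation}
Both coefficients are positive and $(y,w)$ are linear coordinates, so (\ref{Scone}) holds everywhere.

For $\rho>1$ and $a_3=0$, take $V=\frac12(w^2-v^2)$. Then $F^*\cdot\nabla V=(q^2-D_y)\,b_3w^4+O(|z|^2)$, which gives (\ref{Scone}) where $V>0$. In both cases, (iii) applies for either sign of $\epsilon$.

\subsection{Proof of Result 3(b)}

Let $\rho<1$ and $\Lambda>0$, and put
\begin{equation}
\ell=\frac{gq}{\Lambda+k}\ ,\qquad X=qv+\ell y=(1+\ell)y-w\ .
\end{equation}
Since $k>gq/\rho$, we have $0<\ell<\rho$. The characteristic equation $(\Lambda-\epsilon)(\Lambda+k)=gq(\chi-1)$ shows that $(q,\ell)$ is a left eigenvector of ${\bf A}$. We choose
\begin{equation}
\delta a(y)=\frac{h\big((1+\ell)y\big)}{D_y(\rho-\ell)}\ ,\qquad\delta b(w)=\frac{h(w)}{D_y\,\ell\,(1-\rho)}\ ,
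\label{Stuned}
\end{equation}
where $h$ is one of the two functions
\begin{equation}
h_1(u)=u^3/R^2\ ,\qquad h_2(u)={\rm sgn}(u)\,(2|u|-R)_+^3/R^2\ .
\end{equation}
The first gives Result 3(b), and the second will be needed for Result 4. Both are odd and $C^2$. On $[0,\infty)$ they are nonnegative and convex, and $h(u)\ge u^3/R^2$ for $u\ge R$. From here on, $c$ and $C$ do not depend on $R\ge1$.

By (\ref{Sstar}), the modified dynamics gives
\begin{equation}
dX=(\Lambda X+n)\,dt'+\sqrt{2D_X}\,dW\ ,\qquad n=h\big((1+\ell)y\big)+h(-w)\ ,\qquad D_X=q^2+\ell^2D_y\ .
\end{equation}
The two arguments of $h$ add up to $X$. Suppose $X\ge0$. If both arguments are nonnegative, one of them is at least $X/2$. If one is negative, the superadditivity of $h$ on $[0,\infty)$ gives $n\ge h(X)$. By symmetry, we conclude that
\begin{equation}
n\,{\rm sgn}(X)\ge h(|X|/2)\ge0\ .
\label{Spush}
\end{equation}

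{\it Explosion from a large $X$.} Suppose that $X_0\ge4R$ and that $|\sqrt{2D_X}\,W|<X_0/2$ on $[0,1]$. Then $X$ stays above $2R$, and
\begin{equation}
X_{t'}\ge2R+\int_0^{t'}\frac{X_u^3}{8R^2}\,du\ .
\end{equation}
By (ii), $\zeta\le\int_{2R}^\infty8R^2u^{-3}du=1$. The condition on the noise fails with probability at most $2e^{-c_*X_0^2}$, where $c_*=1/(16D_X)$. The case $X_0\le-4R$ is symmetric. Hence, for every starting point,
\begin{equation}
{\cal P}_z^*(\zeta>1)\le2e^{16c_*}\,e^{-c_*X(z)^2/R^2}\ .
\label{Sone}
\end{equation}

{\it Escape from a small $X$.} Let $G_t$ be a centered Gaussian variable of variance $D_X(e^{2\Lambda t}-1)/\Lambda$, and define
\begin{equation}
\Phi(t,X)=E\exp\big[-c_*(e^{\Lambda t}X+G_t)^2/R^2\big]\ .
\end{equation}
This function solves $\partial_t\Phi=\Lambda X\partial_X\Phi+D_X\partial_X^2\Phi$. It is a centered Gaussian function of $X$, so (\ref{Spush}) gives $n\,\partial_X\Phi\le0$. Therefore $\Phi(t-t',X_{t'})$, stopped on leaving any ball, is a nonnegative supermartingale. Letting the ball grow, we obtain for any initial law
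\begin{equation}
E^*\big[e^{-c_*X_t^2/R^2};\,\zeta>t\big]\le\Phi(t,0)=\Big[1+\frac{e^{2\Lambda t}-1}{8\Lambda R^2}\Big]^{-1/2}\le CR\,e^{-\Lambda t}\ .
\end{equation}
Together with (\ref{Sone}) and the Markov property at time $t$, this gives ${\cal P}^*(\zeta>t+1)\le CRe^{-\Lambda t}$. Enlarging $C$ covers times below one. This proves (\ref{decay}) for both $h_1$ and $h_2$.

\subsection{Proof of Result 3(c)}

Fix $g>1/\delta$ and take $\epsilon=-1$. As $\tau\to0$, we have $q\to\infty$, $\rho\to\rho_0=g^2/S$, and
\begin{equation}
q^2\beta\to\frac{g-\rho_0}{1+\rho_0}\ ,\qquad\rho\chi\to\frac{1-\rho_0}{1+\rho_0}\,(g-\rho_0)\ ,\qquad\frac{k}{gq}\to\frac1{\rho_0}\ .
\end{equation}
One root of $(\Lambda+1)(\Lambda+k)=gq(\chi-1)$ tends to $-\infty$, and the other tends to the limit of $\rho(\chi-1)-1$. Letting next $S\to\infty$ gives $\rho\to0$, $\Lambda\to g-1$ and $q^2\beta\to g$. We can thus fix $S$ and $\tau$ with $\rho<1$ and $\Lambda>(1-\delta)q^2\beta$.

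For the cooler (\ref{Stuned}) with $h=h_1$, dominated convergence gives $\langle b'\rangle\to\beta$ as $R\to\infty$. By (\ref{Ssigma}), $\Lambda>(1-\delta)\sigma$ for some finite $R$. The claim now follows from (\ref{decay}).

\section{Sampling cost}

\subsection{A cooler that is linear near the origin}

Assume $\Lambda>0$ and $\rho\ne1$. We claim that, for all $R\ge1$ and $t\ge0$, there is a cooler with
\begin{equation}
\phi=\phi_0\ \text{ and }\ F\text{ linear for }|z|<cR\ ,\qquad\langle e^{-\Omega}\rangle\le CR\,e^{-\Lambda t}\ .
\label{Stwin}
\end{equation}
For $\rho<1$, this is (\ref{Stuned}) with $h=h_2$.

For $\rho>1$, take $\delta a=0$ and $\delta b=Kh_2$, where $K$ will depend on $R$ and $t$. Let $p_0\propto e^{-\phi_0}$ be the linear stationary density. Since $\phi\ge\phi_0$, with equality on a fixed disk, we have $p\le Cp_0$ uniformly in $K$ and $R$. It therefore suffices to bound the survival probability of the modified process started from $p_0$.

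We use the coordinates $(v,w)$ and still call the linear drift matrix ${\bf A}$. By (\ref{Sstar}), the only nonlinear term is $(q^2-D_y)Kh_2(w)$ in the equation for $w$. Let $z^0$ be the linear modified process with the same initial point and the same noise. The two processes agree up to the first time $T$ at which $|w^0|\ge R/2$.

Suppose that $T<t$ and, by symmetry, that $w_T^0\ge R/2$. Choose an interval $[T,T']\subset[0,t)$, with $T'>T$, so short that $w^0>0$ on it and $(e^{{\bf A}u})_{ww}\ge1/2$ for $0\le u\le T'-T$. Duhamel's formula shows that, on this interval and before explosion, $w$ stays positive and
\begin{equation}
w_{t'}\ge w^0_{t'}+\frac{(q^2-D_y)K}{2}\int_T^{t'}h_2(w_u)\,du\ .
\end{equation}
The noise is nondegenerate, so almost surely there are a subinterval and a number $d>0$ such that $w^0\ge R/2+d$ on that subinterval. Neither depends on $K$. Applying (ii) to $w-R/2$ shows that the process explodes by the end of the subinterval for all large $K$. By Fatou's lemma,
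\begin{equation}
\limsup_{K\to\infty}{\cal P}^*_{p_0}(\zeta>t)\le{\rm Prob}(T\ge t)\le{\rm Prob}(|w_t^0|\le R/2)\ .
\end{equation}

It remains to bound the last probability. By (\ref{Sstar}), ${\bf A}_{wv}=-q[1+\epsilon+(D_y+q^2)\alpha]\ne0$, so every eigenvector of ${\bf A}$, real or complex, has a nonzero $w$-component. The $w$-row of $e^{{\bf A}t}$ therefore has norm at least $ce^{\Lambda t}$. Since $p_0$ is a nondegenerate Gaussian, $w_t^0$ is Gaussian with standard deviation at least $ce^{\Lambda t}$. The probability is thus at most $CRe^{-\Lambda t}$, and a large enough $K$ gives (\ref{Stwin}).

\subsection{Lower bound}

We apply Le Cam's two-point method~\cite{LC} to the linear model and the cooler (\ref{Stwin}). Consider trajectories that stay in the disk $|z|<cR$. There, the two systems have the same drift and, by (\ref{Sform}), the same functional $\Omega$. Their initial densities satisfy $p\ge p_0$ on the disk, because $\phi\ge\phi_0$ everywhere. Hence the total variation distance between the two laws of (trajectory, $\Omega$) is at most the probability that the linear model leaves the disk.

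The linear model is a stationary continuous Gaussian process. By Fernique's theorem, its maximum over a unit time interval has a Gaussian tail. For $N$ independent trajectories, the total variation distance is therefore at most
\begin{equation}
CN(1+t)\,e^{-cR^2}\ .
\label{STV}
\end{equation}

Take $R=c'e^{\Lambda t}$, with $c'$ so small that (\ref{Stwin}) gives $\langle e^{-\Omega}\rangle\le1/6$. For large $t$, one has $R\ge1$. The acceptance probabilities of a test on the two systems differ by at least $1/3$, so (\ref{STV}) is at least $1/3$. This is the lower bound in (\ref{cost}).

To prove (\ref{mean}), take instead $R=C'\sqrt{\ln[N(2+t)]}$, with $C'$ so large that $R\ge1$ and (\ref{STV}) is at most $1/20$. For the cooler (\ref{Stwin}), Markov's inequality shows that the sample mean exceeds $20CRe^{-\Lambda t}$ with probability at most $1/20$. For the linear model, this probability is then at most $1/10$.

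\subsection{Upper bound}

Consider the test that accepts when the sample mean of $e^{-\Omega}$ is at least $1/2$. If $\langle e^{-\Omega}\rangle\le1/6$, it accepts with probability at most $1/3$ by Markov's inequality.

For the linear model, we use the truncation argument of Ref.~\cite{CD}. The modified process does not explode, and under ${\cal P}^*$ Eq.~(\ref{SGirs}) reads $-\Omega=\int\nu^2dt'+\sqrt2\int\nu\,dW$. With $H_t=\int_0^tE^*[\nu^2]\,dt'$, it follows that
\begin{equation}
E^*|\Omega|\le H_t+\sqrt{2H_t}\le2H_t+1\ .
\end{equation}
Put $u=4(2H_t+1)$ and $Y=e^{-\Omega}\,{\bf 1}\{-\Omega\le u\}$. Then $\langle Y\rangle={\cal P}^*(-\Omega\le u)\ge3/4$ and $\langle Y^2\rangle\le e^u$. By Chebyshev's inequality, the sample mean of $Y$ is below $1/2$ with probability at most $16e^u/N$. Since $e^{-\Omega}\ge Y$, any $N\ge48e^u$ suffices, and $\ln N_t\le8H_t+C$.

Finally, $\nu$ is linear in $z$, and the modified process is Gaussian with drift matrix ${\bf A}$. For $t\ge1$, this gives $H_t\le Ct$ if $\Lambda<0$, and $H_t\le Ct^2e^{2\Lambda t}$ if $\Lambda>0$. The factor $t^2$ is absent when the eigenvalues are distinct. This completes the proof of Result 4.

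\end{document}
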